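\documentclass[11pt,letterpaper]{article}

\usepackage{bm,amssymb,amsmath,amsthm,natbib,array}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\EB}{\mathbb{E}}
\newcommand{\SB}{\mathbb{S}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Rreal}{\mathcal{R}^{\rm real}_T}
\newcommand{\Rfix}{\mathcal{R}^{\rm fix}_T}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
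\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{titlepage}
\centering
\vspace*{0.7in}
{\Large\bfseries Sharp High-Probability Regret for Strongly Convex Online Optimization with Two-Point Bandit Feedback\par}
\vspace{2em}
\begin{abstract}
We consider $T$ rounds of online optimization in dimension $d\ge2$, with $G$-Lipschitz, $\mu$-strongly convex losses chosen by an adaptive adversary and two function values observed per round.
In units of $G^2/\mu$, Ye~\citeyearpar{ye} bounded the regret at confidence $1-\delta$ by $O(d\log T+d\log(1/\delta))$ for a fixed comparator, and by $O(d^2\log T+d\log(1/\delta))$ for the best point in hindsight.
We show that the same method, with a constant factor in the step size adjusted, has regret at most
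\[
\bigl(\sqrt d+\sqrt{d-1}\bigr)^2\,\frac{G^2}{2\mu}\,\log_+\frac Td+O\left(\frac{G^2}{\mu}\Bigl(d+\log\frac1\delta\Bigr)\right)
\]
against the best point in hindsight.
Thus the covering factor is unnecessary, and the price of confidence does not depend on the dimension.
Two lower bounds, valid for all two-point algorithms, show that this result is sharp.
First, the coefficient $(\sqrt d+\sqrt{d-1})^2$ is the best possible in every dimension, whereas the best coefficient for a fixed comparator is $d$.
For $\ell_2$-regularized Lipschitz losses, these are the exact minimax coefficients on every convex body with the origin in its interior.
Second, the worst-case minimax regret has order $(G^2/\mu)\min\{T,\,d\log(1+T/d)+\log(1/\delta)\}$ for all $d\ge2$, $T\ge1$ and $\delta\le1/200$.
The sharp coefficient is forced by an adversary that runs a Kalman filter on the learner's observations and amplifies the part of the past gradients that the learner has missed.
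\end{abstract}
\vfill
\end{titlepage}
\setcounter{page}{2}

\section{Introduction}

In online convex optimization (OCO) with two-point feedback, an adversary chooses a convex loss $\ell_t$ on a convex body $\cK\subset\RB^d$ in each round $t$.
The learner picks two points $\bx_t^+,\bx_t^-\in\cK$, sees the two values of $\ell_t$, and pays their average.
If gradients were available and the losses were $G$-Lipschitz and $\mu$-strongly convex, the optimal regret would be known together with its leading constant: it is $(G^2/2\mu)\log T$, and a deterministic algorithm attains it \citep{hak,abrt}.
With two values per round the learner has to randomize, so the dimension and the confidence level both enter the problem.
This paper determines how they enter.

The regret against a point $\bx$ and the realized regret are
\[
R_T(\bx):=\sum_{t=1}^T\left(\frac{\ell_t(\bx_t^+)+\ell_t(\bx_t^-)}2-\ell_t(\bx)\right),
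\qquad
R_T:=\max_{\bx\in\cK}R_T(\bx).
\]
An adaptive adversary can correlate the maximizer with the learner's randomness.
A bound on $R_T$ is therefore stronger than a bound on $R_T(\bx)$ for each fixed $\bx$.

Agarwal, Dekel, and Xiao~\citeyearpar{adx} introduced this model and proved $\EB R_T(\bx)=O(d^2\log T)$ for strongly convex losses.
They left a logarithmic high-probability bound open, and Ye~\citeyearpar{ye} supplied one.
Apart from domain-dependent terms, Ye's main theorem and its covering corollary give, with probability at least $1-\delta$,
\begin{equation}\label{eq:ye}
R_T(\bx)=O\left(\frac{G^2}\mu\Bigl(d\log T+d\log\frac1\delta\Bigr)\right),
\qquad
R_T=O\left(\frac{G^2}\mu\Bigl(d^2\log T+d\log\frac1\delta\Bigr)\right).
\end{equation}
To our knowledge these are the best high-probability bounds available in this setting.
They leave open whether $d$ must multiply $\log(1/\delta)$, and how much harder the hindsight comparator really is.
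The second question is answered by the number
\[
\kappa_d:=\bigl(\sqrt d+\sqrt{d-1}\bigr)^2 .
\]

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove that two-point gradient descent satisfies
$R_T\le\kappa_d\frac{G^2}{2\mu}\log_+(T/d)+O\bigl(\frac{G^2}\mu(d+\log(1/\delta))\bigr)$
with probability at least $1-\delta$ (Theorem~\ref{thm:upper}).
This removes a factor $d$ from both terms of the realized bound in Eq.~\eqref{eq:ye}, and from the confidence term of the fixed-comparator bound.
\item We prove that no algorithm has a smaller leading coefficient than $\kappa_d$ for realized regret, and that the optimal coefficient for a fixed comparator is $d$ (Theorem~\ref{thm:const}).
The hindsight comparator thus costs a factor $\kappa_d/d$, which increases to $4$ with the dimension.
\item We prove a lower bound that matches the upper bound up to an absolute constant, jointly in $d$, $T$ and $\delta$ (Theorem~\ref{thm:finite}).
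\end{enumerate}

\paragraph{Proof overview.}
For the upper bound we divide the curvature $\mu$ into two parts.
A fraction $\beta$ pays for gradient descent on the estimated gradients.
The rest pays for a second descent sequence, used only in the analysis, which is driven by the estimation errors and replaces the cover.
The second moments of the estimate and of its error are at most $dG^2$ and $(d-1)G^2$, even for nonsmooth losses.
This gives the coefficient $d/\beta+(d-1)/(1-\beta)$, whose minimum is $\kappa_d$.
The confidence term is dimension-free because each one-dimensional marginal of the estimate is sub-exponential at scale $G$.

The main work is the matching lower bound.
We construct vectors $\bz_1,\dots,\bz_n$ in the unit ball, each with mean zero given the learner's observations, such that $\EB\norm{\sum_t\bz_t}^2$ is almost $\kappa_dn$.
Martingale differences could give only $n$.
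The gain comes from tilting each vector toward the learner's current error about the partial sum.
An entropy inequality shows that this error stays nearly Gaussian, and a potential for the resulting Riccati recursion handles arbitrary adaptive queries.
Repeating the construction in blocks around the current leader forces the regret.

\paragraph{Related work.}
Spherical smoothing in bandit optimization goes back to Flaxman, Kalai, and McMahan~\citeyearpar{fkm}.
Duchi, Jordan, Wainwright, and Wibisono~\citeyearpar{djww} and Shamir~\citeyearpar{shamir} identified the two-point rate for convex losses, and Shamir used concentration on the sphere to bound the second moment by $O(dG^2)$.
Poincar\'e inequalities serve the same purpose in \citet{acpt}.
Yu, Yan, and Zhao~\citeyearpar{yyz} obtain linear dimension dependence in gradient-variation bounds for strongly convex losses.
Janz, El-Mhamdi, and Akhavan~\citeyearpar{jea} study high-probability zeroth-order OCO in non-Euclidean geometries.
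Zhang, Zhang, and Mo~\citeyearpar{zzm} give a lower bound linear in $\log(1/\delta)$ for noisy one-point feedback, with $\delta$ at least an inverse power of $T$.

Several of our tools are borrowed.
Absorbing a martingale into the curvature is the central step of \citet{ye}; see also \citet{kt}.
The auxiliary sequence is a strongly convex version of a device of \citet{njls}.
Centering the losses at the leader follows \citet{abrt}.
A drift that is invisible to an observer who filters the data is the theme of the insider-trading model of \citet{kyle}, and our covariance recursion is that of \citet{kb}.
The oblivious lower bounds adapt the van Trees argument \citep{gl} and a blocking argument for Rademacher sums in the spirit of \citet{ms}.

\section{Notation and Preliminaries}

\subsection{Notation}

Norms are Euclidean, $\cB$ is the closed unit ball, $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$, and $\log_+=\max\{\log,0\}$.
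The letters $c,C,C_1,C_2$ denote positive absolute constants.
We take $d\ge2$; for $d=1$ the estimator below has no noise.
The domain is compact and convex, with $r\cB\subseteq\cK\subseteq D\cB$ for some $r,D>0$.
The assumptions are those of \citet{ye}.

\begin{assumption}[Losses]\label{ass:loss}
Every $\ell_t$ is $G$-Lipschitz and $\mu$-strongly convex on $\cK$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Non-anticipating adversary]\label{ass:adv}
The adversary chooses $\ell_t$ from the earlier rounds and its own randomness. It does not see the randomness that the learner uses in round $t$.
\end{assumption}

Strong monotonicity of the subgradients gives $\mu\norm{\bx-\by}^2\le2G\norm{\bx-\by}$ at interior points.
Hence $\operatorname{diam}\cK\le2G/\mu$.
Note that the assumptions place no restriction on additive constants in the losses.

The lower bounds apply to every randomized learner, and $\bx_t^-$ may even depend on $\ell_t(\bx_t^+)$.
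Let $\Rreal(\delta)$ be the infimum of the numbers $b$ for which some learner ensures $\Pr(R_T>b)\le\delta$ against every adversary.
Define $\Rfix(\delta)$ in the same way, with the requirement $\Pr(R_T(\bx)>b)\le\delta$ for every adversary and every deterministic $\bx\in\cK$.
Then $\Rfix(\delta)\le\Rreal(\delta)$.

\subsection{Preliminaries}

Let $0<\xi\le1$, $\alpha=\xi r/2$ and $\cK_\xi=(1-\xi)\cK$.
By convexity, $\cK_\xi+\alpha\cB$ lies in the interior of $\cK$.
Algorithm~\ref{alg} is the method of \citet{adx}, with a parameter $\beta$ in the step size.
The step size in \citet{ye} corresponds to $\beta=1/2$.

\begin{algorithm}[ht]
\caption{Two-point projected gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta\in(0,1)$ and $\xi\in(0,1]$. Put $\alpha=\xi r/2$, $\eta_t=1/(\beta\mu t)$ and $\bx_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Draw $\bu_t$ uniformly from $\SB^{d-1}$ and query $\bx_t^\pm=\bx_t\pm\alpha\bu_t$.
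\STATE Put $\bg_t=\frac d{2\alpha}\bigl(\ell_t(\bx_t^+)-\ell_t(\bx_t^-)\bigr)\bu_t$ and $\bx_{t+1}=\Pi_{\cK_\xi}(\bx_t-\eta_t\bg_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\cF_{t-1}$ contain everything determined before $\bu_t$ is drawn, including $\ell_t$, and write $\EB_{t-1}=\EB[\,\cdot\mid\cF_{t-1}]$.
On $\cK_\xi$ define $\hat\ell_t(\bx)=\EB_{\bv}\ell_t(\bx+\alpha\bv)$, with $\bv$ uniform in $\cB$.
This function is differentiable, $G$-Lipschitz and $\mu$-strongly convex, and $|\hat\ell_t-\ell_t|\le G\alpha$.
The identity of \citet{fkm} states that $\EB_{t-1}\bg_t=\nabla\hat\ell_t(\bx_t)$.
We denote the estimation error by
\[
\bze_t:=\nabla\hat\ell_t(\bx_t)-\bg_t .
\]
Lipschitz continuity gives $\ell_t(\bx_t^\pm)\le\hat\ell_t(\bx_t)+2G\alpha$ and $\ell_t(\bx)\ge\hat\ell_t((1-\xi)\bx)-G\alpha-GD\xi$.
Since $\alpha\le\xi D/2$, every $\bx\in\cK$ satisfies
\begin{equation}\label{eq:smooth}
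R_T(\bx)\le\sum_{t=1}^T\bigl(\hat\ell_t(\bx_t)-\hat\ell_t((1-\xi)\bx)\bigr)+3TGD\xi .
\end{equation}

\section{Main Results}

We give the upper bound first, and then the two senses in which it is optimal.

\begin{theorem}[Upper bound]\label{thm:upper}
Run Algorithm~\ref{alg} under Assumptions~\ref{ass:loss} and~\ref{ass:adv}. For $\delta\in(0,1)$ put
\[
\mathcal E_T:=\frac{CG^2}{\beta(1-\beta)\mu}\Bigl(d+\log\frac1\delta\Bigr)+3TGD\xi .
\]
With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:real}
R_T\le\Bigl(\frac d\beta+\frac{d-1}{1-\beta}\Bigr)\frac{G^2}{2\mu}\log_+\frac Td+\mathcal E_T .
\end{equation}
For each fixed $\bx\in\cK$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:fix}
R_T(\bx)\le\frac d\beta\cdot\frac{G^2}{2\mu}\log_+\frac Td+\mathcal E_T .
\end{equation}
In addition, $R_T\le TG^2/(2\mu)+3TGD\xi$ always holds.
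\end{theorem}

For a given horizon we take $\xi=\min\{1,G/(\mu DT)\}$, so that $3TGD\xi\le3G^2/\mu$ and the bounds no longer depend on the domain.
The choice $\beta=\sqrt d/(\sqrt d+\sqrt{d-1})$ lies in $(1/2,3/5)$ and makes the coefficient in Eq.~\eqref{eq:real} equal to $\kappa_d$.
The choice $\beta=1/2$ gives $4d-2=\kappa_d+1/\kappa_d$.
Neither choice uses $\delta$.

The next theorem also treats the \emph{regularized class}.
In this class Assumption~\ref{ass:loss} is replaced by the condition $\ell_t=f_t+\frac\mu2\norm\cdot^2$, with $f_t$ convex and $G$-Lipschitz.

\begin{theorem}[Sharp coefficients]\label{thm:const}
Under Assumption~\ref{ass:loss} with $\mu D<G$, put $G_*=G-\mu D$. For the regularized class, put $G_*=G$.
In both cases, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:constreal}
\frac{\kappa_dG_*^2}{2\mu}\le\liminf_{T\to\infty}\frac{\Rreal(\delta)}{\log T}\le\limsup_{T\to\infty}\frac{\Rreal(\delta)}{\log T}\le\frac{\kappa_dG^2}{2\mu}.
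\end{equation}
Moreover,
\begin{equation}\label{eq:constfix}
\frac{dG_*^2}{2\mu}\le\lim_{\delta\downarrow0}\liminf_{T\to\infty}\frac{\Rfix(\delta)}{\log T}\le\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{\Rfix(\delta)}{\log T}\le\frac{dG^2}{2\mu}.
\end{equation}
\end{theorem}

For the regularized class all these inequalities are equalities.
Under Assumption~\ref{ass:loss} the two sides meet as $\mu D/G\to0$, so neither coefficient can be lowered in a bound that holds on all domains.

\begin{theorem}[All horizons and confidence levels]\label{thm:finite}
Let $\cK=\frac G{2\mu}\cB$. Under Assumptions~\ref{ass:loss} and~\ref{ass:adv}, for all $d\ge2$, $T\ge1$ and $0<\delta\le1/200$,
\[
c\,\frac{G^2}\mu\Psi\le\Rfix(\delta)\le\Rreal(\delta)\le C\,\frac{G^2}\mu\Psi,
\qquad
\Psi:=\min\Bigl\{T,\ d\log\Bigl(1+\frac Td\Bigr)+\log\frac1\delta\Bigr\}.
\]
The upper bound holds on every domain. The lower bound uses only oblivious adversaries.
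\end{theorem}

The table compares the results for $T\ge d$, in units of $G^2/\mu$ and with $s=\log(1/\delta)$.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Result & Fixed comparator & Hindsight comparator\\
\hline
\citet{ye} & $O(d\log T+ds)$ & $O(d^2\log T+ds)$\\
Theorem~\ref{thm:upper} & $O(d\log(1+T/d)+s)$ & $O(d\log(1+T/d)+s)$\\
Theorem~\ref{thm:finite}, minimax order & $\Theta(\Psi)$ & $\Theta(\Psi)$\\
Theorem~\ref{thm:const}, best factor of $\log T$ & $d/2$ & $(\sqrt d+\sqrt{d-1})^2/2$\\
\hline
\end{tabular}
\end{center}

\subsection{Detailed Proofs: The Upper Bound}

Write $\gamma=1-\beta$.
The first lemma collects what we need about the estimator. It is proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
If $\ell_t$ is $G$-Lipschitz, then
\[
\EB_{t-1}\norm{\bg_t}^2\le dG^2,\qquad\EB_{t-1}\norm{\bze_t}^2\le(d-1)G^2 .
\]
Conditionally on $\cF_{t-1}$, the variables $\norm{\bg_t}^2$ and $\norm{\bze_t}^2$ have $\psi_1$-norm at most $CdG^2$, and $\ip{\bze_t}\bv$ has $\psi_1$-norm at most $CG\norm\bv$ for every $\cF_{t-1}$-measurable $\bv$.
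\end{lemma}

For $t>d$, define auxiliary losses and iterates by
\[
\chi_t(\bx):=\ip{\bze_t}{\bx-\bx_t}+\frac{\gamma\mu}2\norm{\bx-\bx_t}^2,
\qquad
\by_{d+1}=0,\quad\by_{t+1}=\Pi_{\cK_\xi}\Bigl(\by_t-\frac{\nabla\chi_t(\by_t)}{\gamma\mu t}\Bigr).
\]
The learner cannot compute $\by_t$, but $\by_t$ is $\cF_{t-1}$-measurable.
The next lemma lets it stand in for all comparators at once.

\begin{lemma}\label{lem:path}
On every sample path, for all $T\ge d$ and $\bx\in\cK_\xi$,
\begin{align}
\sum_{t=1}^T\bigl(\hat\ell_t(\bx_t)-\hat\ell_t(\bx)\bigr)&\le\frac{3dG^2}\mu+\sum_{t=d+1}^T\Bigl(\frac{\norm{\bg_t}^2}{2\beta\mu t}-\chi_t(\bx)\Bigr),\label{eq:path1}\\
-\sum_{t=d+1}^T\chi_t(\bx)&\le\frac{2dG^2}\mu+\sum_{t=d+1}^T\Bigl(\frac{\norm{\bze_t}^2}{2\gamma\mu t}-\Bigl(1-\frac1t\Bigr)\chi_t(\by_t)\Bigr).\label{eq:path2}
\end{align}
\end{lemma}
\begin{proof}
Let $0<\nu\le\mu$ and $\bw_{t+1}=\Pi_{\cK_\xi}(\bw_t-\bm s_t/(\nu t))$, with $\bw_{d+1}\in\cK_\xi$ and arbitrary vectors $\bm s_t$.
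Projection does not increase the distance to $\bx$, so
\[
\ip{\bm s_t}{\bw_t-\bx}-\frac\nu2\norm{\bw_t-\bx}^2\le\frac{\nu(t-1)}2\norm{\bw_t-\bx}^2-\frac{\nu t}2\norm{\bw_{t+1}-\bx}^2+\frac{\norm{\bm s_t}^2}{2\nu t}.
\]
Summing and using $\operatorname{diam}\cK\le2G/\mu$ gives
\begin{equation}\label{eq:ogd}
\sum_{t=d+1}^T\Bigl(\ip{\bm s_t}{\bw_t-\bx}-\frac\nu2\norm{\bw_t-\bx}^2\Bigr)\le\frac{2dG^2}\mu+\sum_{t=d+1}^T\frac{\norm{\bm s_t}^2}{2\nu t}.
\end{equation}
Strong convexity gives, in every round,
\begin{equation}\label{eq:round}
\hat\ell_t(\bx_t)-\hat\ell_t(\bx)\le\ip{\nabla\hat\ell_t(\bx_t)}{\bx_t-\bx}-\frac\mu2\norm{\bx_t-\bx}^2\le\frac{G^2}{2\mu}.
\end{equation}
Use the last bound for $t\le d$.
For $t>d$, the middle expression equals $\ip{\bg_t}{\bx_t-\bx}-\frac{\beta\mu}2\norm{\bx_t-\bx}^2-\chi_t(\bx)$.
Thus Eq.~\eqref{eq:ogd} with $\nu=\beta\mu$ proves Eq.~\eqref{eq:path1}.

Next take $\nu=\gamma\mu$, $\bw_t=\by_t$ and $\bm s_t=\nabla\chi_t(\by_t)$.
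The summand on the left of Eq.~\eqref{eq:ogd} is then $\chi_t(\by_t)-\chi_t(\bx)$, and
$\norm{\bm s_t}^2=\norm{\bze_t}^2+2\gamma\mu\chi_t(\by_t)$.
This proves Eq.~\eqref{eq:path2}.
\end{proof}

Discarding the first $d$ rounds matters for the confidence term.
Once $t>d$, the variable $\norm{\bg_t}^2/t$ is sub-exponential at the dimension-free scale $G^2$.

\begin{lemma}\label{lem:dev}
Let $\bv_t$ be $\cF_{t-1}$-measurable with $\norm{\bv_t}\le2G/\mu$.
Fix $\iota\in\{0,1\}$ and put $W_t=\norm{\bg_t}^2/\beta+\iota\norm{\bze_t}^2/\gamma$.
With probability at least $1-\delta$, for all $T>d$,
\[
\sum_{t=d+1}^T\Bigl(\frac{W_t-\EB_{t-1}W_t}{2\mu t}+\ip{\bze_t}{\bv_t}-\frac{\gamma\mu}2\norm{\bv_t}^2\Bigr)\le\frac{CG^2}{\beta\gamma\mu}\Bigl(d+\log\frac1\delta\Bigr).
\]
\end{lemma}
\begin{proof}
Let $X_t$ be the sum of the first two terms in the summand.
It is conditionally centered. By Lemma~\ref{lem:est}, its conditional $\psi_1$-norm is at most
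\[
K_t:=C_1\Bigl(\frac{dG^2}{\beta\gamma\mu t}+G\norm{\bv_t}\Bigr)\le\frac{3C_1G^2}{\beta\gamma\mu}.
\]
Take $\lambda=c\beta\gamma\mu/G^2$. For small enough $c$, Lemma~\ref{lem:orlicz}(iii) applies and gives
\[
\log\EB_{t-1}e^{\lambda X_t}\le C_2\lambda^2K_t^2
\le2C_2C_1^2\Bigl(\frac{c^2d^2}{t^2}+c\lambda\gamma\mu\norm{\bv_t}^2\Bigr)
\le\frac{d^2}{t^2}+\lambda\frac{\gamma\mu}2\norm{\bv_t}^2 .
\]
Hence $\exp\sum_{t=d+1}^T\bigl(\lambda X_t-\lambda\frac{\gamma\mu}2\norm{\bv_t}^2-d^2/t^2\bigr)$ is a nonnegative supermartingale starting at $1$.
By Ville's maximal inequality it stays below $1/\delta$ with probability at least $1-\delta$.
Finally, $\sum_{t>d}d^2/t^2\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Eqs.~\eqref{eq:smooth} and~\eqref{eq:round} give the deterministic bound, which also settles $T\le d$.
For Eq.~\eqref{eq:real}, put $\bv_t=(1-1/t)(\bx_t-\by_t)$. Then
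\[
-\Bigl(1-\frac1t\Bigr)\chi_t(\by_t)\le\ip{\bze_t}{\bv_t}-\frac{\gamma\mu}2\norm{\bv_t}^2 .
\]
Substitute Eq.~\eqref{eq:path2} into Eq.~\eqref{eq:path1}. The resulting right side does not involve the comparator.
Apply Lemma~\ref{lem:dev} with $\iota=1$, and use $\EB_{t-1}W_t\le(d/\beta+(d-1)/\gamma)G^2$, $\sum_{t=d+1}^T1/t\le\log(T/d)$ and Eq.~\eqref{eq:smooth}.
For Eq.~\eqref{eq:fix}, use Eq.~\eqref{eq:path1} alone, and apply Lemma~\ref{lem:dev} with $\iota=0$ and $\bv_t=\bx_t-(1-\xi)\bx$.
\end{proof}

\subsection{Detailed Proofs: Optimality}

All lower bounds are proved in the following \emph{projection game} on a convex body $\cK'$.
In round $t$ the adversary chooses $\ba_t\in\cK'$ and $\bz_t\in\cB$ from the past, and announces $\ba_t$.
The learner chooses $\bx_t\in\cK'$ and any unit vector $\bu_t$.
It observes $\ip{\bu_t}{\bz_t}$ and pays $\varphi_t(\bx_t)$, where
\[
\varphi_t(\bx):=\tfrac12\norm{\bx-\ba_t}^2-\ip{\bz_t}\bx .
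\]
We denote the regrets in this game by $R_T'(\bx)$ and $R_T'$.
The \emph{seed} of a learner is the collection of all its internal randomness.

\begin{lemma}[Reduction]\label{lem:red}
Fix $T$, $G_0>0$ and $\eps>0$, and let $\cK'=(\mu/G_0)\cK$.
For every two-point learner on $\cK$ there is a learner in the projection game with the following property.
Each projection-game adversary yields a two-point adversary with losses
\begin{equation}\label{eq:embed}
\ell_t(\bx)=\frac\mu2\norm\bx^2-G_0\ip{\ba_t+\bz_t}\bx+\text{\rm constant},
\end{equation}
which is oblivious if the former is, and $\Pr(R_T\ge G_0^2b/\mu)\ge\Pr(R_T'\ge b)-\eps$ for all $b$.
\end{lemma}
\begin{proof}
After rescaling points by $\mu/G_0$ and losses by $\mu/G_0^2$, we may assume $G_0=\mu=1$.
Let $V$ be a deterministic bound on $|\varphi_t|$ over $\cK'$.
The two-point adversary uses $\ell_t=\varphi_t+o_t$, with independent offsets $o_t$ uniform on $[0,TV/\eps]$.

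The projection-game learner simulates the two-point learner.
It answers the first query $\bx_t^+$ with a fresh number $o_t'$, uniform on the same interval.
After receiving $\bx_t^-$, it plays the midpoint of the queries and a unit vector parallel to their difference (arbitrary if they coincide).
Its observation determines $\varphi_t(\bx_t^-)-\varphi_t(\bx_t^+)$, and it answers the second query with $o_t'$ plus this difference.

Given the past, $\varphi_t$ and $\bx_t^+$, the laws of $o_t'$ and $\varphi_t(\bx_t^+)+o_t$ differ by at most $\eps/T$ in total variation.
We can therefore couple the two games so that all queries, answers and pairs $(\ba_t,\bz_t)$ agree with probability at least $1-\eps$.
On that event $R_T\ge R_T'$, because the offsets cancel and $\varphi_t$ is convex.
\end{proof}

A lower bound on $\Pr(R_T\ge b)$ for a randomized oblivious adversary also bounds $\Rfix$.
Indeed, by averaging it holds for some deterministic loss sequence, and the minimizer of that sequence is deterministic.

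The next lemma is the source of the coefficient $\kappa_d$. Its proof occupies Appendix~\ref{app:drift}.

\begin{lemma}[Hidden drift]\label{lem:drift}
For every $\eps>0$ there are an integer $n$ and a randomized rule that chooses $\bz_t\in\cB$ before seeing $\bu_t$, for $t=1,\dots,n$, with the following property.
Let $\cO_t$ be generated by $\ip{\bu_s}{\bz_s}$, $s\le t$.
Whenever each unit vector $\bu_t$ is a deterministic function of the earlier observations,
\[
\EB[\bz_t\mid\cO_{t-1}]=0\quad(1\le t\le n),
\qquad
\EB\Bigl\|\sum_{t=1}^n\bz_t\Bigr\|^2\ge(\kappa_d-\eps)n .
\]
\end{lemma}

\begin{lemma}\label{lem:adaptive}
Suppose $\rho\cB\subseteq\cK'$ with $\rho>0$, and let $\eps\in(0,1)$.
There is a number $b_0=b_0(d,\eps,\rho,\cK')$ such that, for every $T$, some adversary with $\norm{\ba_t}\le\rho$ forces
\[
\Pr\Bigl(R_T'\ge\frac{\kappa_d-\eps}2\log T-b_0\Bigr)\ge1-\eps
\]
against every learner.
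\end{lemma}
\begin{proof}
Take $n$ from Lemma~\ref{lem:drift}, let $m=\lfloor T/n\rfloor$, and fix an integer $j_0\ge\max\{2/\rho,\,12/(\eps\rho^2)\}$.
Split the rounds into blocks of length $n$, with a possibly incomplete block $m+1$.
In block $j$ use $\ba_t=\ba^{(j)}$, where
\[
\ba^{(1)}=0,\qquad\ba^{(j+1)}=\ba^{(j)}+\frac{\bm S_j}{nj},\qquad\bm S_j:=\sum_{t\in\text{block }j}\bz_t .
\]
Call block $j$ active if $j_0<j\le m$ and $\norm{\ba^{(j)}}\le\rho/2$.
An active block uses a fresh copy of the rule in Lemma~\ref{lem:drift}. All other blocks use $\bz_t=0$.
Since $\norm{\bm S_j}\le n$, every $\ba^{(j)}$ lies in $\rho\cB$.

By induction, the total loss of the first $j\le m$ blocks is minimized at $\ba^{(j+1)}$: its Hessian is $njI$, and its gradient at $\ba^{(j)}$ is $-\bm S_j$.
Moving from $\ba^{(j)}$ to $\ba^{(j+1)}$ lowers this loss by $\norm{\bm S_j}^2/(2nj)$.
The incomplete block does not move the minimizer and adds nonnegative regret. Therefore
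\begin{equation}\label{eq:blocks}
R_T'\ge\sum_{j=1}^m\frac{\norm{\bm S_j}^2}{2nj}+\sum_{j=1}^m\Bigl(\frac{V_j}2-N_j\Bigr),
\end{equation}
where $V_j$ and $N_j$ are the sums of $\norm{\bx_t-\ba_t}^2$ and $\ip{\bz_t}{\bx_t-\ba_t}$ over block $j$.

Let $\cG_j$ be generated by the seed and everything in the first $j$ blocks.
Given $\cG_{j-1}$, the learner is deterministic.
Lemma~\ref{lem:drift} thus gives $\EB[\bm S_j\mid\cG_{j-1}]=0$ and $\EB[N_j\mid\cG_{j-1}]=0$.
In particular $\EB\norm{\ba^{(m+1)}}^2\le\sum_{j>j_0}j^{-2}\le1/j_0$.
If some block $j\in(j_0,m]$ is inactive, then $\norm{\ba^{(m+1)}}>\rho/2$.
This has probability at most $\eps/3$.

The first sum in Eq.~\eqref{eq:blocks} differs from the sum of its conditional means by a martingale with variance at most $\sum_j(n/2j)^2\le n^2$.
By Chebyshev's inequality and Lemma~\ref{lem:drift}, with probability at least $1-2\eps/3$ the first sum is at least
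\[
\frac{\kappa_d-\eps}2\sum_{j_0<j\le m}\frac1j-n\sqrt{3/\eps}.
\]

For the second sum, put $\lambda=1/(2n\max\{1,\operatorname{diam}\cK'\})$.
Then $|\lambda N_j|\le1/2$, and $N_j^2\le nV_j$ by Cauchy--Schwarz.
Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$,
\[
e^{\lambda(N_j-V_j/2)}\le e^{\lambda N_j-\lambda^2N_j^2}\le1+\lambda N_j .
\]
Hence $\EB\exp\bigl(\lambda\sum_j(N_j-V_j/2)\bigr)\le1$.
The second sum is therefore at least $-\lambda^{-1}\log(3/\eps)$ with probability at least $1-\eps/3$.
\end{proof}

We turn to oblivious adversaries.
The next lemma truncates the van Trees argument so that it bounds a quantile.

\begin{lemma}\label{lem:vt}
Suppose $\rho\cB\subseteq\cK'$.
For $\norm\bth\le\rho$, let $\nu_{\bth}$ be a law on $\cB$ with mean $\bth$.
Suppose that, for every unit $\bu$, the variable $\ip\bu\bz$ has density $p(y,\ip\bu\bth)$ under $\nu_{\bth}$ with respect to a fixed finite measure on $[-1,1]$.
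Suppose also that $p(y,s)$ is $C^1$, with Fisher information in $s$ at most $\cI$. Put
\[
\cI_t=\frac{10d^2}{\rho^2}+(t-1)\cI,\qquad\Sigma_T=\sum_{t=1}^T\frac{d^2}{\cI_t}.
\]
Then an oblivious adversary with $\ba_t=0$ forces, for every learner and every $\eps\in(0,1/4)$,
\[
\Pr\Bigl(R_T'\ge\frac{1-4\eps}2\Sigma_T-\frac1\eps\log\frac2{\eps^2}\Bigr)\ge\frac{\eps^2}2 .
\]
\end{lemma}
\begin{proof}
Fix the seed.
Draw the coordinates of $\bth$ independently with density $b^{-1}\cos^2(\pi s/2b)$ on $[-b,b]$, where $b=\rho/\sqrt d$.
Given $\bth$, draw the $\bz_t$ independently from $\nu_{\bth}$.

The joint density of $\bth$ and the first $t-1$ observations is the prior density times $\prod_{s<t}p(y_s,\ip{\bu_s}\bth)$, where $\bu_s$ depends only on the earlier $y$'s.
It is $C^1$ and compactly supported in $\bth$.
Its score $\bm s$, the $\bth$-gradient of its logarithm, is the prior score plus $t-1$ terms that are martingale differences given $\bth$.
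The prior score has second moment $\pi^2d^2/\rho^2$, so $\EB\norm{\bm s}^2\le\cI_t$.

Let $\Phi$ be the projection onto $\varrho\cB$, where $\varrho^2=d^2/(\eps\cI_t)$, and put $Q_t=\norm{\Phi(\bth-\bx_t)}^2$.
The divergence of $\Phi$ is $d$ inside this ball and nonnegative outside it.
Markov's inequality and integration by parts in $\bth$ give
\[
d\Bigl(1-\frac{\EB Q_t}{\varrho^2}\Bigr)\le\EB\operatorname{div}\Phi(\bth-\bx_t)=-\EB\ip{\Phi(\bth-\bx_t)}{\bm s}\le\sqrt{\cI_t\,\EB Q_t}.
\]
If $\EB Q_t\le d^2/\cI_t$, the left side is at least $(1-\eps)d$.
So in all cases $\EB Q_t\ge(1-2\eps)d^2/\cI_t$.
Thus $\sum_tQ_t$ has mean at least $(1-2\eps)\Sigma_T$ and never exceeds $\Sigma_T/\eps$.
It is therefore at least $(1-3\eps)\Sigma_T$ with probability at least $\eps^2$.
The same holds for the larger variable $V=\sum_t\norm{\bx_t-\bth}^2$.

Finally, $R_T'(\bth)=V/2-N$ with $N=\sum_t\ip{\bz_t-\bth}{\bx_t-\bth}$.
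Hoeffding's lemma gives $\EB e^{\eps N-\eps^2V/2}\le1$.
Hence $N\le\eps V/2+\eps^{-1}\log(2/\eps^2)$ outside an event of probability at most $\eps^2/2$.
Intersecting the two events proves the claim.
\end{proof}

The last lemma shows that the unobserved gradient components force the confidence term.

\begin{lemma}\label{lem:conf}
Let $\cK'=\cB$ and let $k$ be an integer with $1\le k\le T/16$.
An oblivious adversary with $\ba_t=0$ forces $\Pr(R_T'\ge k/256-8)>e^{-6k}$ against every learner.
\end{lemma}
\begin{proof}
Fix the seed, and draw the $\bz_t$ independently and uniformly from the unit circle of a fixed plane.
We may assume that $\bu_t$ lies in this plane, since replacing it by its normalized projection (or by any unit vector of the plane if the projection vanishes) loses no information.
Write
\[
\bz_t=Y_t\bu_t+\omega_t\bb_t,\qquad Y_t=\ip{\bu_t}{\bz_t},\qquad\bb_t=\sqrt{1-Y_t^2}\,\bu_t^\perp,
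\]
where $\bu_t^\perp$ is the rotation of $\bu_t$ by a right angle.
The $Y_t$ are independent and symmetric with $\EB Y_t^2=1/2$.
The $\omega_t$ are independent fair signs, independent of all the $Y_t$.
With $\bm W=\sum_tY_t\bu_t$,
\[
R_T'=\sum_t\Bigl(\tfrac12\norm{\bx_t}^2-Y_t\ip{\bu_t}{\bx_t}\Bigr)-\sum_t\omega_t\ip{\bb_t}{\bx_t}+\frac1{2T}\Bigl\|\bm W+\sum_t\omega_t\bb_t\Bigr\|^2 .
\]
Consider the event that the first sum is at least $-3$, $\norm{\bm W}\le3\sqrt T$, and $\sum_t\norm{\bb_t}^2\ge T/4$.
By Hoeffding's lemma and Markov's inequality, these conditions fail with probabilities at most $e^{-3}$, $1/18$ and $2/3$.
The event thus has probability at least $1/5$.
Condition on a sequence $(Y_t)$ in it, which fixes every $\bx_t$ and $\bb_t$.

Some unit vector $\bv$ satisfies $\sum_t\ip{\bb_t}\bv^2\ge T/8$.
Each term is at most $1\le T/(16k)$.
We can therefore greedily form $k$ disjoint groups of indices, each with $\sum\ip{\bb_t}\bv^2\in[T/(16k),T/(8k)]$.
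The sum $X=\sum\omega_t\ip{\bb_t}\bv$ over one group has $\EB X^4\le3(\EB X^2)^2$.
The Paley--Zygmund inequality and symmetry give $\Pr(X\ge\frac18\sqrt{T/k})\ge3/32$.
The ungrouped terms have a nonnegative sum with probability at least $1/2$. Counting both signs,
\[
\Pr\Bigl(\Bigl|\sum_t\omega_t\ip{\bb_t}\bv\Bigr|\ge\tfrac18\sqrt{kT}\Bigr)\ge(3/32)^k .
\]
Flipping all signs preserves this event and negates $\sum_t\omega_t\ip{\bb_t}{\bx_t}$.
So the latter sum is nonpositive on at least half of the event. There,
$R_T'\ge-3+\frac12(\sqrt k/8-3)_+^2\ge k/256-8$.
The total probability is at least $\frac1{10}(3/32)^k>e^{-6k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{Lower bounds.}
Put $G_0=G_*/(1+\rho)$, with $\rho\in(0,1/d)$ small enough that $\rho\cB\subseteq\cK'=(\mu/G_0)\cK$.
If $\norm{\ba_t}\le\rho$, the linear part of Eq.~\eqref{eq:embed} has slope at most $G_*$, so these losses belong to the class under consideration.
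Lemmas~\ref{lem:red} and~\ref{lem:adaptive} give the lower bound in Eq.~\eqref{eq:constreal} as $\eps,\rho\downarrow0$.

For Eq.~\eqref{eq:constfix}, let $\nu_{\bth}$ have density $1+d\ip\bth\bz$ with respect to the uniform law on $\SB^{d-1}$.
Its mean is $\bth$, and $p(y,s)=1+dsy$ with respect to the law of one coordinate of a uniform unit vector.
That coordinate has variance $1/d$, so we may take $\cI=d/(1-d\rho)$.
Then $\Sigma_T/\log T\to(1-d\rho)d$.
Apply Lemmas~\ref{lem:red} and~\ref{lem:vt} with $\delta<\eps^2/2$, and let $\eps,\rho\downarrow0$.

\emph{Upper bounds.}
Under Assumption~\ref{ass:loss}, use Theorem~\ref{thm:upper} with the parameters given after its statement for Eq.~\eqref{eq:constreal}.
For Eq.~\eqref{eq:constfix}, let $T\to\infty$ and then $\beta\uparrow1$ in Eq.~\eqref{eq:fix}.

Losses in the regularized class satisfy Assumption~\ref{ass:loss} with $G'=G+\mu D$.
Build $\bg_t$ from the values of $f_t$, and update with $\tilde\bg_t=\bg_t+\mu\bx_t$.
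This is an unbiased estimate of $\nabla\hat\ell_t(\bx_t)$, and its error $\bze_t$ equals that of $\bg_t$.
Lemma~\ref{lem:path} holds with $\tilde\bg_t$ and $G'$.
Lemma~\ref{lem:dev} holds with $\bg_t$ and $G'$.
Lemma~\ref{lem:est}, applied to $f_t$, holds with $G$.
Since $0\in\cK_\xi$,
\[
\norm{\tilde\bg_t}^2\le\norm{\bg_t}^2+2\mu\ip{\tilde\bg_t}{\bx_t},
\qquad
2\eta_t\ip{\tilde\bg_t}{\bx_t}\le\norm{\bx_t}^2-\norm{\bx_{t+1}}^2+\eta_t^2(dG')^2 .
\]
Because $\sum_t\eta_t^2<\infty$, replacing $\tilde\bg_t$ by $\bg_t$ in Eq.~\eqref{eq:path1} costs an amount that is bounded in $T$.
The proof of Theorem~\ref{thm:upper} now gives the same coefficients of $\log T$, with $G'$ appearing only in bounded terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\Psi_1=d\log(1+T/d)$ and $\Psi_2=\min\{T,\log(1/\delta)\}$.
Then $\log(1+T)\le\Psi_1\le\Psi\le\Psi_1+\Psi_2$ and $\Psi_1\ge\min\{d,T\}\log2$.
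The upper bound follows from Theorem~\ref{thm:upper} with $\beta=1/2$.

For the lower bound, use Lemma~\ref{lem:red} with $G_0=G/2$, $\cK'=\cB$ and $\ba_t=0$.
The losses in Eq.~\eqref{eq:embed} are then $G$-Lipschitz.
Write $\mathcal R=\mu\Rfix(\delta)/G_0^2$. We combine three adversaries.

First let $\bz_1$ be a fixed unit vector with a random sign, and let $\bz_t=0$ for $t>1$.
Then $R_T'\ge1/(2T)-\ip{\bz_1}{\bx_1}$, so $\mathcal R\ge1/(2T)$.

Next let $\nu_{\bth}$ be the law of $\bth+\bv/2$, where $\rho=1/2$ and $\bv$ has density proportional to $(1-\norm\bv^2)^2$ on $\cB$.
A projection of $\bv$ has density proportional to $(1-y^2)^a$ with $a=(d+3)/2$.
Its Fisher information for location is
\[
\frac{4a^2\int_{-1}^1y^2(1-y^2)^{a-2}\,dy}{\int_{-1}^1(1-y^2)^a\,dy}=\frac{a(2a+1)}{a-1}=\frac{(d+3)(d+4)}{d+1}\le5d .
\]
We may thus take $\cI=20d$, which gives $\Sigma_T\ge\Psi_1/40$.
Lemma~\ref{lem:vt} with $\eps=1/8$ yields $\mathcal R\ge c\Psi_1-C$, because $1/128>\delta$.

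Finally, Lemma~\ref{lem:conf} with $k=\lfloor\Psi_2/16\rfloor$ yields $\mathcal R\ge c\Psi_2-C$. This is trivial if $k=0$.

After adjusting constants, $\mathcal R\ge\max\{c\Psi-C,\,1/(2T)\}$.
If $\Psi\ge2C/c$, the first term is at least $c\Psi/2$.
Otherwise $T\le e^{2C/c}$, and the second term is at least $\Psi/(2T^2)$, an absolute multiple of $\Psi$.
\end{proof}

\section{Conclusion}

For strongly convex losses and two evaluations per round, dimension and confidence contribute additively to the minimax regret.
The hindsight comparator has the same order of regret as a fixed comparator.
It is nevertheless strictly harder: the optimal leading coefficient rises from $d$ to $(\sqrt d+\sqrt{d-1})^2$, and projected gradient descent attains the latter value.

The coefficients are exact on every domain for regularized losses.
For the class in Assumption~\ref{ass:loss} on a given domain, our bounds differ by the factor $(1-\mu D/G)^2$, and we have not determined the exact dependence on the shape of that domain.
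Our lower bounds also use random additive offsets, which the model allows. They do not address a model with a prescribed bound on the loss values.

\newpage
\appendix

\section{Useful Lemmas}

For $p\in\{1,2\}$, the Orlicz norm $\norm X_{\psi_p}$ is the infimum of the $K>0$ with $\EB\exp(|X/K|^p)\le2$.

\begin{lemma}[{\citealp[Sections 2.7 and 5.1]{versh}}]\label{lem:orlicz}
\leavevmode
\begin{enumerate}
\item[(i)] If $\bu$ is uniform on $\SB^{d-1}$ and $H$ is $L$-Lipschitz, then $\norm{H(\bu)-\EB H(\bu)}_{\psi_2}\le CL/\sqrt d$.
\item[(ii)] For any $X$ and $Y$, $\norm{XY}_{\psi_1}\le\norm X_{\psi_2}\norm Y_{\psi_2}$ and $\norm{X-\EB X}_{\psi_1}\le C\norm X_{\psi_1}$.
\item[(iii)] If $\EB X=0$, $\norm X_{\psi_1}\le K$ and $|\lambda|\le c/K$, then $\EB e^{\lambda X}\le e^{C\lambda^2K^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{tal}]\label{lem:tal}
Let $P$ be positive definite. Every probability law $\nu$ on $\RB^d$ satisfies
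\[
\mathcal W_2\bigl(\nu,N(0,P)\bigr)^2\le2\lambda_{\max}(P)\,\mathrm{KL}\bigl(\nu\,\|\,N(0,P)\bigr),
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance.
\end{lemma}

Talagrand states the case $P=I$. The general case follows by a linear change of variables.

\begin{lemma}\label{lem:sphere}
If $\bw$ is uniform on the centered sphere of radius $R$ in $\RB^k$, $k\ge1$, then $\EB e^{\ip\bv\bw}\le\exp(R^2\norm\bv^2/(2k))$.
\end{lemma}
\begin{proof}
The odd moments of $\ip\bv\bw$ vanish.
The moment of order $2j$ is
\[
\frac{(R\norm\bv)^{2j}(2j-1)!!}{k(k+2)\cdots(k+2j-2)},
\]
which is at most the corresponding moment of $N(0,R^2\norm\bv^2/k)$.
\end{proof}

\section{Proofs Related to the Gradient Estimator}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Condition on $\cF_{t-1}$, drop the index $t$, and put $\bar\bg=\EB\bg$.
The function
\[
H(\bv)=\frac{\ell(\bx+\alpha\bv)-\ell(\bx-\alpha\bv)}{2\alpha},\qquad\bv\in\cB,
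\]
is odd and $G$-Lipschitz, and $\bg=dH(\bu)\bu$.

The second moments follow from the classical Steklov inequality on the ball, which we derive in the form needed.
Expand $H=\sum_{k\text{ odd}}H_k$ in $L^2(\SB^{d-1})$, with $H_k$ a homogeneous harmonic polynomial of degree $k$, and put $a_k=\EB H_k(\bu)^2$.
Here $H_1(\bu)=\ip{\bar\bg}\bu$, so $a_1=\norm{\bar\bg}^2/d$.
For $\bv$ uniform in $\cB$ and any Lipschitz $F$, Green's formula gives
\[
\EB\ip{\nabla F(\bv)}{\nabla H_k(\bv)}=dk\,\EB[F(\bu)H_k(\bu)].
\]
The fields $\nabla H_k$ are therefore orthogonal in $L^2(\cB)$, and $\EB\ip{\nabla H}{\nabla H_k}=\EB\norm{\nabla H_k}^2=dka_k$.
Bessel's inequality yields $d\sum_kka_k\le\EB\norm{\nabla H}^2\le G^2$.
Hence $\norm{\bar\bg}\le G$ and
\[
\EB\norm\bg^2=d^2\sum_ka_k\le d\norm{\bar\bg}^2+\frac d3\bigl(G^2-\norm{\bar\bg}^2\bigr)\le dG^2 .
\]
Subtracting $\norm{\bar\bg}^2$ from the middle bound and using $d/3\le d-1$ gives $\EB\norm\bze^2\le(d-1)G^2$.

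By Lemma~\ref{lem:orlicz}(i), $\norm{H(\bu)}_{\psi_2}\le CG/\sqrt d$ and $\norm{\ip\bu\bv}_{\psi_2}\le C\norm\bv/\sqrt d$ for fixed $\bv$.
Apply part (ii) to the products $\norm\bg^2=d^2H(\bu)^2$ and $\ip\bg\bv=dH(\bu)\ip\bu\bv$.
The resulting bounds pass to $\bze=\bar\bg-\bg$ because $\norm{\bar\bg}\le G$.
\end{proof}

\section{Proofs Related to the Hidden Drift}\label{app:drift}

Fix $\tau>0$, let $n$ be large, and put $h=\sqrt{\tau/n}$.
In this appendix the constants in $O(\cdot)$ depend only on $d$ and $\tau$.
In particular, they are uniform in $t\le n$ and in the learner.

\paragraph{The construction.}
Let $\sigma$ be the uniform law on the sphere of radius $\sqrt d$, and define
\[
\Lambda(\bv)=\log\int e^{\ip\bv\bw}\,\sigma(d\bw),
\qquad
p(\bw\mid\be)=\exp\bigl(h\ip\be\bw-\Lambda(h\be)\bigr).
\]
The adversary starts from a hidden vector $\be_0\sim N(0,I)$ and the matrix $P_0=I$.
In round $t$ it draws $\bw_t$ with density $p(\cdot\mid\be_{t-1})$ with respect to $\sigma$.
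After seeing $\bu_t$, it puts $Y_t=\ip{\bu_t}{\bw_t}$ and $M_{t-1}=I+P_{t-1}$, and updates
\begin{align}
\be_t&=\be_{t-1}+h\bigl(\bw_t-M_{t-1}\bu_tY_t\bigr),\label{eq:state}\\
P_t&=P_{t-1}+h^2F_t,\qquad F_t:=2P_{t-1}+I-M_{t-1}\bu_t\bu_t^\top M_{t-1}.\label{eq:ric}
\end{align}
Thus $\be_t$ is the error of a linear filter for $\bm U_t:=\be_0+h\sum_{s\le t}\bw_s$.
In particular, $\bm U_t-\be_t$ and $P_t$ are functions of $(\bu_s,Y_s)_{s\le t}$.

Let $\pi_t$ be the conditional density of $\be_t$ given $(\bu_s,Y_s)_{s\le t}$.
Put $A_t=I-M_{t-1}\bu_t\bu_t^\top$, so that $\be_t=\be_{t-1}+hA_t\bw_t$. Bayes' rule reads
\[
\pi_t(\be')\propto\int\pi_{t-1}(\be'-hA_t\bw)\,p(\bw\mid\be'-hA_t\bw)\;\sigma\bigl(d\bw\mid\ip{\bu_t}\bw=Y_t\bigr).
\]
This recursion does not involve the learner's rule, so the adversary can run it. It plays
\begin{equation}\label{eq:z}
\bz_t=\frac{\bw_t-\bb_t}{\sqrt d+\norm{\bb_t}},
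\qquad
\bb_t:=\int\nabla\Lambda(h\be)\,\pi_{t-1}(\be)\,d\be .
\end{equation}
Then $\bz_t\in\cB$, and $\bz_t$ does not use $\bu_t$.
Given the earlier observations, $Y_t$ and $\ip{\bu_t}{\bz_t}$ determine each other.
Hence $\cO_t$ is generated by $Y_1,\dots,Y_t$ and $\bb_t=\EB[\bw_t\mid\cO_{t-1}]$.
This proves $\EB[\bz_t\mid\cO_{t-1}]=0$.

\paragraph{Elementary estimates.}
Since $0\preceq\bu_t\bu_t^\top\preceq I$, we have $-P_{t-1}^2\preceq F_t\preceq2P_{t-1}+I$.
The upper inequality gives $P_t\preceq LI$ with $L=2e^{2\tau}$.
The lower one then gives $P_t\succeq(1-h^2L)P_{t-1}$, and so $P_t\succeq e^{-2\tau L}I$ once $h^2L\le1/2$.
Thus $P_t$, $P_t^{-1}$, $F_t$ and $A_t$ are all $O(1)$.

The first three derivatives of $\Lambda$ are bounded on $\RB^d$, since they are cumulants of laws on a fixed sphere.
Also $\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$.
Let $\EB'$ denote expectation given $\be_0,\bw_1,\dots,\bw_{t-1}$, and write $\be=\be_{t-1}$. Taylor's theorem gives
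\begin{equation}\label{eq:taylor}
\begin{gathered}
\EB'\bw_t=h\be+O(h^2\norm\be^2),\qquad
\EB'\bw_t\bw_t^\top=I+O(h\norm\be),\\
\Lambda(h\be)=\tfrac12h^2\norm\be^2+O(h^3\norm\be^3),
\end{gathered}
\end{equation}
and also $\EB'\bw_t=O(h\norm\be)$.
The vector $\bm\Xi_t=(\be_t,\bm U_t)$ therefore has increments $O(h)$ with conditional means $O(h^2\norm\be)$.
Expanding the fourth power gives $1+\EB'\norm{\bm\Xi_t}^4\le(1+O(h^2))(1+\norm{\bm\Xi_{t-1}}^4)$.
Since $nh^2=\tau$,
\begin{equation}\label{eq:mom}
\EB\norm{\be_t}^4+\EB\norm{\bm U_t}^4=O(1).
\end{equation}

The first main step shows that the learner cannot appreciably improve on the linear filter.

\begin{lemma}\label{lem:gauss}
Let $\bm m_t=\EB[\be_t\mid\cO_t]$. Then $\EB\norm{\bm m_t}^2=O(h)$ and $\EB\norm{\be_t}^2=\EB\tr P_t+O(\sqrt h)$.
\end{lemma}
\begin{proof}
Let $q_t$ be the density of $N(0,P_t)$ and let $\Gamma_t=\log(\pi_t(\be_t)/q_t(\be_t))$.
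Then $\Gamma_0=0$ and $\EB\Gamma_t=\EB\,\mathrm{KL}(\pi_t\|q_t)$.
We claim that
\begin{equation}\label{eq:klstep}
\EB\Gamma_t\le\EB\Gamma_{t-1}+O(h^3).
\end{equation}
This implies $\EB\Gamma_t=O(h)$, and hence $\EB\,\mathcal W_2(\pi_t,q_t)^2=O(h)$ by Lemma~\ref{lem:tal}.
Both $\norm{\bm m_t}$ and $\bigl|\EB[\norm{\be_t}^2\mid\cO_t]^{1/2}-(\tr P_t)^{1/2}\bigr|$ are at most $\mathcal W_2(\pi_t,q_t)$, so the lemma follows.

To prove the claim, write $\be=\be_{t-1}$, $\be'=\be_t$, $P=P_{t-1}$ and $J=P^{-1}$, and drop the index from $\bu,\bw,Y,A,F$.
Let $E=I-\bu\bu^\top$ be the projection onto the unobserved directions. Then
\begin{equation}\label{eq:alg}
\begin{gathered}
A=E-P\bu\bu^\top,\qquad AE=E,\qquad AA^\top=E+P\bu\bu^\top P,\\
F=PE+EP+E-P\bu\bu^\top P .
\end{gathered}
\end{equation}
Define
\[
k(\bw,\be')=\exp\Bigl(\ip\bv\bw-\frac{d-Y^2}{2(d-1)}\norm\bv^2\Bigr),
\qquad\bv=hE(I+J)\be' .
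\]
Under $\sigma$ and given $Y$, the vector $E\bw$ is uniform on a sphere of radius $\sqrt{d-Y^2}$ in a space of dimension $d-1$.
By Lemma~\ref{lem:sphere}, $\int k(\bw,\be')\,\sigma(d\bw\mid Y)\le1$ for every fixed $\be'$.

Given $\cO_{t-1}$, the pair $(\be,\bw)$ has density $\pi_{t-1}(\be)p(\bw\mid\be)$, and the function $\pi_t$ depends on this pair only through $Y$.
Put
\[
Z=\frac{\pi_t(\be')\,k(\bw,\be')}{\pi_{t-1}(\be)\,p(\bw\mid\be)} .
\]
For fixed $\bw$ the map $\be\mapsto\be'=\be+hA\bw$ is a translation. Hence
\[
\EB[Z\mid\cO_{t-1}]\le\iint\pi_t(\be')\,k(\bw,\be')\,d\be'\,\sigma(d\bw)\le1,
\]
where we integrate first over $\bw$ given $Y$, and then over $\be'$.
Since $\log Z\le Z-1$, it follows that
\begin{equation}\label{eq:three}
\EB\Gamma_t\le\EB\Gamma_{t-1}+\EB\Bigl[\log p(\bw\mid\be)-\log k(\bw,\be')+\log\frac{q_{t-1}(\be)}{q_t(\be')}\Bigr].
\end{equation}

We compute the $\EB'$-expectations of the three terms using Eq.~\eqref{eq:taylor}.
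Below, $\simeq$ means equality up to $O(h^3(1+\norm\be^3))$. First,
\[
\EB'\log p(\bw\mid\be)\simeq\tfrac12h^2\norm\be^2 .
\]
Second, since $\EB'(d-Y^2)=d-1+O(h\norm\be)$ and $AE=E$,
\begin{align*}
\EB'\log k(\bw,\be')
&\simeq h^2\Bigl[\ip{E(I+J)\be}\be+\tr\bigl(E(I+J)A\bigr)-\tfrac12\norm{E(I+J)\be}^2\Bigr]\\
&=h^2\Bigl[\tfrac12\norm{E\be}^2-\tfrac12\norm{EJ\be}^2+\tr(JE)+d-1\Bigr].
\end{align*}
Third, $P_t^{-1}=J-h^2JFJ+O(h^4)$ and $\log\det(JP_t)=h^2\tr(JF)+O(h^4)$, so
\begin{align*}
\EB'\log\frac{q_{t-1}(\be)}{q_t(\be')}
&\simeq h^2\Bigl[\be^\top JA\be-\tfrac12\be^\top JFJ\be+\tfrac12\tr\bigl(J(AA^\top+F)\bigr)\Bigr]\\
&=h^2\Bigl[-\tfrac12\ip\bu\be^2-\tfrac12\norm{EJ\be}^2+\tr(JE)+d-1\Bigr].
\end{align*}
The last equality uses three consequences of Eq.~\eqref{eq:alg}:
\[
JA=JE-\bu\bu^\top,\quad JFJ=EJ+JE+JEJ-\bu\bu^\top,\quad AA^\top+F=2E+PE+EP .
\]
As $\norm\be^2=\norm{E\be}^2+\ip\bu\be^2$, the terms of order $h^2$ in Eq.~\eqref{eq:three} cancel.
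Eq.~\eqref{eq:mom} bounds the remainders and proves Eq.~\eqref{eq:klstep}.
\end{proof}

The second main step shows that no choice of directions keeps the covariance small on average.

\begin{lemma}\label{lem:ric}
Let $s_0=\sqrt{1-1/d}$ and $\omega=1/(s_0(1-s_0)^2)$. For every sequence of unit vectors $\bu_t$,
\[
h^2\sum_{t=0}^{n-1}\tr(2P_t+I)\ge\tau d\kappa_d-\omega d-O(h^2).
\]
\end{lemma}
\begin{proof}
Let $N_t=M_t^{-1}$, so that $0\prec N_t\prec I$.
Eq.~\eqref{eq:ric} gives $N_tF_{t+1}N_t=2N_t-N_t^2-\bu_{t+1}\bu_{t+1}^\top$. Therefore
\begin{equation}\label{eq:pot}
\tr N_{t+1}-\tr N_t=h^2\bigl(\tr[(I-N_t)^2]-(d-1)\bigr)+O(h^4),
\end{equation}
and the main term does not depend on the direction.

We have $(1+s_0)/(1-s_0)=\kappa_d$, and $s_0>1/2$ because $d\ge2$. For $0\le s<1$,
\[
\frac{1+s}{1-s}-\kappa_d-\omega(s^2-s_0^2)=\frac{\omega(s-s_0)^2(s+2s_0-1)}{1-s}\ge0 .
\]
If $s_1,\dots,s_d$ are the eigenvalues of $I-N_t$, those of $2P_t+I$ are $(1+s_i)/(1-s_i)$.
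Summing the last inequality over $i$ and using $ds_0^2=d-1$ gives
\[
\tr(2P_t+I)\ge d\kappa_d+\omega\bigl(\tr[(I-N_t)^2]-(d-1)\bigr).
\]
Multiply by $h^2$, sum over $t$, and use Eq.~\eqref{eq:pot} together with $\tr N_n-\tr N_0\ge-d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Only the second-moment bound remains.
Since $\bm U_t-\be_t$ is $\cO_t$-measurable, Lemma~\ref{lem:gauss} and Eq.~\eqref{eq:mom} give
\[
\EB\ip{\bm U_t}{\be_t}=\EB\norm{\be_t}^2+\EB\ip{\bm U_t-\be_t}{\bm m_t}=\EB\tr P_t+O(\sqrt h).
\]
By Eq.~\eqref{eq:taylor} and $\norm{\bw_{t+1}}^2=d$,
\[
\EB\norm{\bm U_{t+1}}^2-\EB\norm{\bm U_t}^2
=h^2\bigl(2\EB\ip{\bm U_t}{\be_t}+d\bigr)+O(h^3)
=h^2\,\EB\tr(2P_t+I)+O(h^{5/2}).
\]
Summing and applying Lemma~\ref{lem:ric}, we obtain $\EB\norm{\bm U_n}^2\ge\tau d\kappa_d-\omega d-O(\sqrt h)$.

It remains to pass from $\bw_t$ to $\bz_t$.
Eq.~\eqref{eq:z} gives $\norm{\sqrt d\,\bz_t-\bw_t}\le2\norm{\bb_t}$.
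By Eq.~\eqref{eq:taylor}, Eq.~\eqref{eq:mom} and Lemma~\ref{lem:gauss},
\[
\norm{\bb_t}_{L^2}\le h\norm{\bm m_{t-1}}_{L^2}+O(h^2)=O(h^{3/2}).
\]
Hence $h\sqrt d\sum_t\bz_t$ differs from $\bm U_n-\be_0$ by $O(nh^{5/2})=O(\sqrt h)$ in $L^2$.
Divide by $h\sqrt{dn}=\sqrt{d\tau}$ and use $\norm{\be_0}_{L^2}=\sqrt d$. For $\tau>\omega$ this gives
\[
\frac1{\sqrt n}\Bigl\|\sum_{t=1}^n\bz_t\Bigr\|_{L^2}\ge\sqrt{\kappa_d-\frac\omega\tau}-\frac1{\sqrt\tau}-O(\sqrt h).
\]
Choose $\tau$ large and then $n$ large.
All estimates are uniform in the learner, so one choice of $n$ works for every learner.
\end{proof}

\end{document}
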